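# Post-processing for control constrained optimal control problems: A short proof of second order convergence on graded meshes in prismatic domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear-quadratic elliptic control problem with constant control bounds and homogeneous Dirichlet or Neumann conditions is posed on a prism with a reentrant edge. Apel, Sirch and Winkler showed that post-processed piecewise constant controls converge with order two in $L^2(\Omega)$ on anisotropic tensor product meshes whose grading parameter is below the singular exponent. We give a short proof of their theorem. It rests on the observation that, for the scaled adjoint state, elementwise averaging and projection onto the admissible interval commute up to $O(h^2)$ in $L^1(\Omega)$. Weighted regularity theory and discrete maximum norm estimates are not used. The assumption on the active set is no longer needed, and the desired state only has to be square integrable.

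**Key Words** Optimal control, control constraints, post-processing, superconvergence, edge singularities, anisotropic meshes, truncation.

**AMS subject classification** 65N30, 49M25

## 1 Introduction

The subject of this note is the discretization of the problem

$$\min_{u\in U^{\rm ad}}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2,\qquad U^{\rm ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\},\tag{1.1}$$

with real numbers $\nu>0$ and $u_a\le u_b$ and a function $y_d\in L^2(\Omega)$. Norms and inner products without subscript are those of $L^2(\Omega)$. The domain is a prism $\Omega=G\times Z$, $Z=(0,z_0)$. Its cross-section $G$ is a bounded Lipschitz polygon with a single reentrant corner, which lies at the origin and has the angle $\omega\in(\pi,2\pi)$. We put $\lambda=\pi/\omega$. The state $y=Su\in V$ solves

$$a(y,v):=(\nabla y,\nabla v)+k(y,v)=(u,v)\qquad\forall v\in V,\tag{1.2}$$

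where either $V=H^1_0(\Omega)$, $k=0$ (Dirichlet case) or $V=H^1(\Omega)$, $k=1$ (Neumann case). The operator $S$ is self-adjoint in $L^2(\Omega)$, and the unique minimizer $\bar u$ is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi\Big(-\frac1\nu\bar p\Big),\tag{1.3}$$

where $\Pi s=\min\{u_b,\max\{u_a,s\}\}$, see [16, Chapter 2].

Piecewise constant controls approximate $\bar u$ in general with order one only. Hinze [10] reached order two by leaving the control undiscretized. Meyer and Rösch [11] reached it in convex plane domains by keeping the piecewise constant controls and inserting the discrete adjoint state into the projection formula,

$$\tilde u_h=\Pi\Big(-\frac1\nu\bar p_h\Big).\tag{1.4}$$

Their analysis was carried over to the Stokes equations by Rösch and Vexler [13], to non-convex polygons by Apel, Rösch and Winkler [2], and to isotropically graded meshes in polyhedra by Apel and Winkler [5]. Winkler [17] treated anisotropic meshes for particular mixed boundary conditions. For problem (1.1), Apel, Sirch and Winkler proved in [4, Theorem 3.8] that

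$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|+\|\bar u-\tilde u_h\|\le ch^2\big(\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|_{C^{0,\sigma}(\bar\Omega)}\big)\tag{1.5}$$

on anisotropic tensor product meshes with grading parameter $\mu<\lambda$. They assume that $y_d$ is Hölder continuous and that the elements on which $\bar u$ has a kink have total volume $O(h)$.

The proof in [4] compares the discrete control with the values of $\bar u$ at the centroids. Elements with a kink, elements at the edge and the remaining elements are estimated separately. Besides the finite element error estimate for the state equation, this requires weighted $W^{2,p}$ and Schauder estimates, anisotropic estimates for centroid interpolation, and a uniform $L^2\to L^\infty$ bound for the discrete solution operator, which is obtained in [17] with Green functions. The later general framework of Droniou, Nataraj and Shylaja [7, Theorem 3.5] has corresponding hypotheses: for the full order two it assumes the volume condition, a Lipschitz bound on the kink elements and the discrete $L^\infty$ bound.

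None of these tools is used below. On the same meshes, with $\mu<\lambda$ and for both boundary conditions, we prove

$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|+\|\bar u-\tilde u_h\|\le ch^2\big(\|\bar u\|+\|y_d\|\big)\tag{1.6}$$

for every $y_d\in L^2(\Omega)$ and without the volume condition. This contains (1.5). The main step is the estimate

$$\|Q_h\Pi q-\Pi Q_hq\|_{L^1(\Omega)}\le ch^2\|f\|\qquad\text{for }q=Sf,\tag{1.7}$$

where $Q_h$ takes elementwise means. It follows by testing (1.2) with a truncation of $q$ and applying the Poincaré inequality twice. All elements are treated alike, and only their diameters matter.

We have not found (1.6) or (1.7) in the literature, but several ingredients are known. The passage through a supercloseness estimate is due to Meyer and Rösch [11]. Inserting $Q_h\bar u$ into a duality argument is done in [4, 17]. Testing with truncations goes back to Stampacchia, and our Lemma 2.2 is a variant of the fact that the positive part of a $W^{2,1}$ function has a bounded Hessian, see Savaré [14] and Savaré and Tomarelli [15].

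Section 2 provides the regularity that we need. In Section 3 we describe the discretization and derive (1.6) from a consistency estimate and a supercloseness estimate, which are proved in Sections 4 and 5. The finite element error estimate for the state equation is due to Apel and Sirch [3] and is quoted in [4]. An appendix gives a short derivation of it, so that no result on three-dimensional edge singularities has to be assumed.

The generic constant $c$ may depend on $\Omega$, $\nu$, $\mu$ and the constants in the mesh conditions. It is independent of $h$, $y_d$, $u_a$ and $u_b$.

## 2 Regularity results

We quote two classical facts. The first is Stampacchia's estimate

$$\|Sf\|_{L^\infty(\Omega)}\le c\|f\|,\tag{2.1}$$

which holds in every bounded Lipschitz domain of $\mathbb R^3$. See [8, Theorem 8.16] for the Dirichlet case and [16, Theorem 4.5] for the Neumann case.

The second concerns the cross-section. Let $X$ be $H^1_0(G)$ or $H^1(G)$, according to the boundary condition, and let $a_G$ and $S_G:L^2(G)\to X$ be the plane analogues of $a$ and $S$. Then, in polar coordinates,

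$$S_Gg=w+\gamma\,\xi(r)r^\lambda\Theta(\varphi),\qquad \|w\|_{H^2(G)}+|\gamma|\le c\|g\|_{L^2(G)},\tag{2.2}$$

where $\gamma\in\mathbb R$, $\xi$ is a fixed smooth cut-off function and $\Theta(\varphi)$ is $\sin\lambda\varphi$ or $\cos\lambda\varphi$ [9, Section 4.4]. As $r^{\lambda-2}$ is integrable over $G$, the operator $S_G$ is bounded from $L^2(G)$ to $W^{2,1}(G)$. The usual Fourier expansion along the edge transfers this to the prism.

**Lemma 2.1.** *For $f\in L^2(\Omega)$ the function $y=Sf$ belongs to $H^1(Z;X)$ and satisfies*

$$\|\partial_3y\|_{H^1(\Omega)}\le c\|f\|,\qquad y(\cdot,x_3)=S_G\big[(f+\partial_{33}y)(\cdot,x_3)\big]\quad\text{for a.e. }x_3,\tag{2.3}$$

$$\|y\|_{W^{2,1}(\Omega)}\le c\|f\|.\tag{2.4}$$

*Proof.* Put $\kappa_j=j\pi/z_0$. Let $\{e_j\}$ be the orthonormal basis of $L^2(Z)$ made of multiples of $\sin\kappa_jx_3$, $j\ge1$, in the Dirichlet case and of $\cos\kappa_jx_3$, $j\ge0$, in the Neumann case. Expand $y=\sum y_je_j$ and $f=\sum f_je_j$ with $y_j\in X$, $f_j\in L^2(G)$. The test functions $\phi e_j$ give

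$$a_G(y_j,\phi)+\kappa_j^2(y_j,\phi)_{L^2(G)}=(f_j,\phi)_{L^2(G)}\qquad\forall\phi\in X.$$

Thus $y_j=S_G(f_j-\kappa_j^2y_j)$, and the choice $\phi=\kappa_j^2y_j$ shows

$$\kappa_j^2\|y_j\|^2_{H^1(G)}+\kappa_j^4\|y_j\|^2_{L^2(G)}\le c\|f_j\|^2_{L^2(G)}.$$

The systems $\{e_j'\}$ and $\{e_j''\}$ are orthogonal, with norms $\kappa_j$ and $\kappa_j^2$. Hence the series for $y$ converges in $H^1(Z;X)\cap H^2(Z;L^2(G))$, and (2.3) follows. The first part of (2.3) bounds the second derivatives that involve $x_3$. The second part bounds $y$ in $L^2(Z;W^{2,1}(G))$. Together they give (2.4). □

The next lemma takes the place of all assumptions on the active set. We write $s_\pm=\max\{\pm s,0\}$.

**Lemma 2.2.** *Let $q=Sf$ with $f\in L^2(\Omega)$. For $t\in\mathbb R$ and $\varepsilon>0$ put $\theta=\min\{1,(q-t)_+/\varepsilon\}$. Then $\theta\nabla q\in W^{1,1}(\Omega)^3$ and*

$$\|\nabla(\theta\nabla q)\|_{L^1(\Omega)}\le c\|f\|,$$

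*with $c$ independent of $t$ and $\varepsilon$.*

*Proof.* We have $\theta\in H^1\cap L^\infty$ and $\nabla q\in W^{1,1}\cap L^2$. Mollifying $\nabla q$ therefore justifies the product rule

$$\nabla(\theta\nabla q)=\theta\nabla^2q+\nabla q\otimes\nabla\theta.$$

The first term is bounded by (2.4), since $0\le\theta\le1$. For the second term let $\theta_0=\min\{1,(-t)_+/\varepsilon\}$. Then $\theta-\theta_0$ is a Lipschitz function of $q$ that vanishes for $q=0$. So it lies in $V$, and its modulus is at most one. Since $\nabla\theta$ is a nonnegative multiple of $\nabla q$, equation (1.2) gives

$$\int_\Omega|\nabla q|\,|\nabla\theta|\,dx=(\nabla q,\nabla\theta)=(f-kq,\theta-\theta_0)\le\|f-kq\|_{L^1(\Omega)}\le c\|f\|.\qquad\square$$

## 3 Discretization

We use the tensor product meshes of [3, 4]. Let $h,\mu\in(0,1]$ and fix $R>0$. The polygon $G$ carries a conforming, shape-regular triangulation in which the diameter $h_\tau$ of a triangle $\tau$ and its distance $r_\tau$ from the origin are related by

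$$h_\tau\sim\begin{cases}h^{1/\mu}&\text{if }r_\tau=0,\\ hr_\tau^{1-\mu}&\text{if }0<r_\tau\le R,\\ h&\text{if }r_\tau>R.\end{cases}\tag{3.1}$$

The interval $Z$ is divided into subintervals $J$ of length $\sim h$. The pentahedra $\tau\times J$ are split into tetrahedra $T$ of comparable volume, $|T|\sim h_\tau^2h$, which form a conforming mesh $\mathcal T_h$. (In the usual splitting without additional nodes, $|T|=|\tau||J|/3$.) In particular $\operatorname{diam}T\le ch$.

Let $V_h\subset V$ consist of the continuous, piecewise linear functions and $U_h$ of the piecewise constant functions on $\mathcal T_h$. Define $S_hu\in V_h$ by $a(S_hu,v_h)=(u,v_h)$ for all $v_h\in V_h$. The operator $S_h$ is self-adjoint in $L^2(\Omega)$, and $\|S_hu\|\le c\|u\|$ by coercivity. We also put $P_hu=S_h(S_hu-y_d)$.

The discrete control $\bar u_h$ minimizes $\frac12\|S_hu_h-y_d\|^2+\frac\nu2\|u_h\|^2$ over $U_h\cap U^{\rm ad}$. With $\bar y_h=S_h\bar u_h$ and $\bar p_h=P_h\bar u_h$, it is characterized by

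$$(\nu\bar u_h+\bar p_h,u_h-\bar u_h)\ge0\qquad\forall u_h\in U_h\cap U^{\rm ad}.$$

Let $Q_h$ be the $L^2$-projection onto $U_h$, that is, $Q_hv|_T=|T|^{-1}\int_Tv\,dx$. In the inequality we may replace $\bar p_h$ by $Q_h\bar p_h$. It then decouples over the elements and becomes

$$\bar u_h=\Pi\Big(-\frac1\nu Q_h\bar p_h\Big).\tag{3.2}$$

The grading of the mesh enters only through the following known estimate for the state equation.

**Lemma 3.1** (Apel and Sirch [3])**.** *If $\mu<\lambda$, then $\|Sf-S_hf\|\le ch^2\|f\|$ for all $f\in L^2(\Omega)$.*

A proof is included in the appendix. From now on we abbreviate

$$D=\|\bar u\|+\|y_d\|.$$

Since $\bar p-P_hu=(S-S_h)(\bar y-y_d)+S_h(\bar y-S_hu)$, we obtain for $\mu<\lambda$

$$\|\bar p-P_hu\|\le ch^2D+c\|\bar y-S_hu\|\qquad\forall u\in L^2(\Omega).\tag{3.3}$$

We compare $\bar u_h$ with the function that formula (3.2) produces from the exact adjoint state,

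$$w_h=\Pi\Big(-\frac1\nu Q_h\bar p\Big)\in U_h.\tag{3.4}$$

**Lemma 3.2.** *If $\mu<\lambda$, then $\|\bar y-S_hw_h\|\le ch^2D$.*

This is shown in Section 4. It leads to the following supercloseness estimate, which is proved in Section 5.

**Theorem 3.3.** *If $\mu<\lambda$, then $\|w_h-\bar u_h\|\le ch^2D$.*

The main result is now immediate.

**Theorem 3.4.** *Consider problem (1.1) with $y_d\in L^2(\Omega)$, in the Dirichlet or the Neumann case. Let the meshes described above be graded with $\mu<\lambda$, and let $\tilde u_h$ be given by (1.4). Then*

$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|+\|\bar u-\tilde u_h\|\le ch^2\big(\|\bar u\|+\|y_d\|\big).$$

*In particular, (1.5) holds whenever $y_d\in C^{0,\sigma}(\bar\Omega)$, $\sigma\in(0,1)$.*

*Proof.* By Lemma 3.2 and Theorem 3.3,

$$\|\bar y-\bar y_h\|\le\|\bar y-S_hw_h\|+\|S_h(w_h-\bar u_h)\|\le ch^2D.$$

Taking $u=\bar u_h$ in (3.3) gives $\|\bar p-\bar p_h\|\le ch^2D$. Since $\Pi$ has Lipschitz constant one, $\|\bar u-\tilde u_h\|\le\nu^{-1}\|\bar p-\bar p_h\|$. □

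**Remark 3.5.** Apart from Lemma 3.1, the proofs use no mesh property other than $\operatorname{diam}T\le ch$. On an arbitrary conforming tetrahedral mesh of $\Omega$ with this property, they therefore bound the three errors by $c\big(h^2+\|S-S_h\|_{L^2\to L^2}\big)D$.

## 4 Properties of the operator $Q_h$

We begin with two standard forms of the Poincaré inequality.

**Lemma 4.1.** *Let $T\in\mathcal T_h$ and $s\in\{1,2\}$. Every scalar or vector valued $v\in W^{1,s}(T)$ satisfies*

$$\|v-Q_hv\|_{L^s(T)}\le ch\|\nabla v\|_{L^s(T)}.\tag{4.1}$$

*If $v$ vanishes on a set $N\subset T$ with $|N|\ge|T|/2$, then*

$$\|v\|_{L^1(T)}\le ch\|\nabla v\|_{L^1(T)}.\tag{4.2}$$

*Proof.* Map the reference tetrahedron affinely onto $T$ and apply the Poincaré inequality there. The matrix of the map has norm at most $c\operatorname{diam}T$, and its determinant cancels. This gives (4.1), whatever the shape of $T$. If $v=0$ on $N$, then

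$$\|Q_hv\|_{L^1(T)}\le2\|Q_hv\|_{L^1(N)}=2\|v-Q_hv\|_{L^1(N)}.$$

So (4.2) follows from (4.1) and the triangle inequality. □

We come to the central estimate.

**Lemma 4.2.** *For $f\in L^2(\Omega)$ and $q=Sf$ one has*

$$\|Q_h\Pi q-\Pi Q_hq\|_{L^1(\Omega)}\le ch^2\|f\|.$$

*Proof.* We have $\Pi s=u_a+(s-u_a)_+-(s-u_b)_+$, and $Q_h$ is linear and preserves constants. It is therefore enough to bound $Q_h(v_+)-(Q_hv)_+$ for $v=q-t$, $t\in\mathbb R$. From $v=v_+-v_-$ and the identity $A-(A-B)_+=\min\{A,B\}$ we get

$$m_T:=\|Q_h(v_+)-(Q_hv)_+\|_{L^1(T)}=\min\big\{\|v_+\|_{L^1(T)},\|v_-\|_{L^1(T)}\big\}.$$

Consider the vector fields

$$F^\pm_\varepsilon=\pm\min\{1,v_\pm/\varepsilon\}\nabla q.$$

The field $F_\varepsilon^\pm$ vanishes wherever $v_\pm$ does. By dominated convergence it tends to $\nabla v_\pm$ in $L^1(\Omega)$ as $\varepsilon\to0$. Lemma 2.2, applied to $(f,t)$ and to $(-f,-t)$, shows that $\|\nabla F_\varepsilon^\pm\|_{L^1(\Omega)}\le c\|f\|$.

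Fix $T$. Since $v_+v_-=0$, one of the functions $v_\pm$ vanishes on at least half of $T$. For this sign we apply (4.2) first to $v_\pm$ and then to $F^\pm_\varepsilon$:

$$m_T\le ch\|\nabla v_\pm\|_{L^1(T)}=ch\lim_{\varepsilon\to0}\|F^\pm_\varepsilon\|_{L^1(T)}\le ch^2\liminf_{\varepsilon\to0}\|\nabla F^\pm_\varepsilon\|_{L^1(T)}.$$

Summation over the elements gives

$$\sum_{T\in\mathcal T_h}m_T\le ch^2\liminf_{\varepsilon\to0}\Big(\|\nabla F^+_\varepsilon\|_{L^1(\Omega)}+\|\nabla F^-_\varepsilon\|_{L^1(\Omega)}\Big)\le ch^2\|f\|.\qquad\square$$

*Proof of Lemma 3.2.* Put $f=(y_d-\bar y)/\nu$ and $q=Sf=-\bar p/\nu$. Then $\|f\|\le cD$, $\bar u=\Pi q$ and $w_h=\Pi Q_hq$. The Lipschitz continuity of $\Pi$ gives

$$\|\nabla\bar u\|\le\|\nabla q\|\le cD,\qquad\|w_h\|\le\|\bar u\|+\|q-Q_hq\|\le cD.$$

Let $\phi=S(\bar u-w_h)$ and $z=S\phi$. Since $\bar u-Q_h\bar u$ is orthogonal to $U_h$,

$$\|\phi\|^2=(\bar u-w_h,z)=(\bar u-Q_h\bar u,z-Q_hz)+(Q_h\Pi q-\Pi Q_hq,z).$$

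We use (4.1) for the first term, Lemma 4.2 for the second, and then (2.1):

$$\|\phi\|^2\le ch^2D\big(\|\nabla z\|+\|z\|_{L^\infty(\Omega)}\big)\le ch^2D\|\phi\|.$$

With Lemma 3.1 it follows that $\|\bar y-S_hw_h\|\le\|\phi\|+\|(S-S_h)w_h\|\le ch^2D$. □

The duality argument uses $S$ and not $S_h$. This is why no maximum norm bound for discrete solutions is needed.

## 5 Proof of the supercloseness of $w_h$ and $\bar u_h$

*Proof of Theorem 3.3.* The function $\Pi$ is nondecreasing with Lipschitz constant one, so $|\Pi s-\Pi t|^2\le(s-t)(\Pi s-\Pi t)$. For $e=w_h-\bar u_h\in U_h$, the formulas (3.2) and (3.4) therefore give

$$\nu\|e\|^2\le\big(Q_h(\bar p_h-\bar p),e\big)=(\bar p_h-\bar p,e).$$

Inserting $\bar p_h=P_hw_h-S_hS_he$, we obtain

$$\nu\|e\|^2+\|S_he\|^2\le(P_hw_h-\bar p,e).$$

Hence $\nu\|e\|\le\|P_hw_h-\bar p\|$, which is at most $ch^2D$ by (3.3) and Lemma 3.2. □

## Appendix: The finite element error for the state equation

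We derive Lemma 3.1 from its plane counterpart. The device is a product of projections in the two factors of $\Omega$, familiar from space-time discretizations.

*Step 1: the cross-section.* Let $E$ be the $a_G$-orthogonal projection onto the continuous, piecewise linear functions in $X$. For $\mu<\lambda$ one has the classical estimates [6, 12]

$$\|(\mathrm{Id}-E)S_Gg\|_{H^1(G)}\le ch\|g\|_{L^2(G)},\qquad\|(\mathrm{Id}-E)v\|_{L^2(G)}\le ch\|v\|_{H^1(G)}\quad(v\in X).\tag{A.1}$$

The second follows from the first by duality. The first follows by nodal interpolation of (2.2), where only the singular function needs attention. On the boundedly many triangles at the origin, this function and its interpolant have $H^1$-norm at most $ch_\tau^\lambda\le ch$. On the other triangles together, its squared interpolation error is at most $ch^2\int_Gr^{2(1-\mu)+2(\lambda-2)}\,dx$, and this integral is finite because $\mu<\lambda$.

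*Step 2: pentahedra.* Let $y=Sf$. Denote by $I_3$ the piecewise linear interpolation in $x_3$ and by $M$ the averaging over the intervals $J$, so that $\partial_3I_3=M\partial_3$. Since $y\in H^1(Z;X)$, the function $z=I_3Ey$ is well defined. It is continuous and belongs to $V$. With $\nabla'=(\partial_1,\partial_2)$ we have

$$\begin{aligned}y-z&=(\mathrm{Id}-E)y+(\mathrm{Id}-I_3)Ey,\\ \partial_3(y-z)&=(\mathrm{Id}-M)\partial_3y+M(\mathrm{Id}-E)\partial_3y,\\ \nabla'\partial_3z&=M\nabla'E\partial_3y.\end{aligned}$$

For Hilbert space valued $v\in H^1(Z)$, both $v-I_3v$ and $v-Mv$ are bounded in $L^2(Z)$ by $ch\|v'\|_{L^2(Z)}$. Moreover, $E$ is uniformly bounded in $X$, and $M$ is a contraction in $L^2$. We estimate the first line in $L^2(Z;X)$ and the other two in $L^2(\Omega)$. By (A.1) and (2.3),

$$\|y-z\|_{H^1(\Omega)}\le ch\|f\|,\qquad\|\nabla'\partial_3z\|\le c\|f\|.\tag{A.2}$$

*Step 3: tetrahedra.* Let $z_h\in V_h$ be the nodal interpolant of $z$. On a pentahedron $\tau\times J$ with a vertex $(x^{*\prime},x_3^*)$, the vector $d=\nabla'\partial_3z$ is constant, and $z$ differs from an affine function by

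$$b(x)=(x_3-x_3^*)\,d\cdot(x'-x^{*\prime}),\qquad x'=(x_1,x_2).$$

Here $|b|\le chh_\tau|d|$ and $|\nabla b|\le ch|d|$. A tetrahedron $T\subset\tau\times J$ has volume $\sim h_\tau^2h$ and faces of area at most $ch_\tau h$. The gradients of its barycentric coordinates are thus bounded by $c/h_\tau$. So the interpolant of $b$ and its gradient are bounded by $ch|d|$ as well, and

$$\|z-z_h\|_{H^1(\Omega)}\le ch\|\nabla'\partial_3z\|.$$

Together with (A.2) and Céa's lemma this yields $\|Sf-S_hf\|_{H^1(\Omega)}\le ch\|f\|$ for all $f\in L^2(\Omega)$. The Aubin–Nitsche argument gives Lemma 3.1. □

In the Dirichlet case, the estimate of Lemma 3.1 is also available for anisotropic graded meshes in more general polyhedra, see Apel, Lombardi and Winkler [1].
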